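# False Limit Points of the Multidimensional Index Information Algorithm with a Large Reliability Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Lipschitz problems in dimension $N\ge2$ are considered, together with the index information algorithm of Sergeyev, Pugliese, and Famularo. For a large reliability parameter $r$, every global minimizer is known to be a limit point of the trials. It is shown that the converse fails in a stable way. For every measure-preserving $1/N$-Hölder Peano curve and every $\gamma<N-1$, an open set of Lipschitz constraints is constructed such that, for all sufficiently large $r$, the trials accumulate on a subset of the constraint boundary of Hausdorff dimension at least $\gamma$. The exponent $N-1$ is best possible for stable examples whose feasible region is the closure of its interior. For a linear objective function such a constraint, although inactive, raises the number of trials at tolerance $\delta$ from $O(\log(1/\delta))$ to at least $c\,\delta^{-\gamma}$. Smooth constraints are treated for Hilbert-type curves and trial points perturbed by an arbitrarily small relative noise. In this setting every regular closed $C^1$ boundary of the first constraint inside the search domain carries a limit set of dimension greater than $N-2$, with probability tending to one as $r\to\infty$.

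## 1. Introduction

The index scheme (see [14, 15]) handles multiextremal, partially defined constraints without penalty coefficients. At each trial point the constraints are checked in a fixed order until one of them is violated. Sergeyev, Pugliese, and Famularo [12] combined this scheme with Peano curves and with the local tuning of [8, 11]. They proved that every global minimizer is a limit point of the trial sequence once the reliability parameter $r$ exceeds a problem-dependent threshold.

For Lipschitz methods one also expects the converse, namely that there are no other limit points. This property distinguishes them from methods sampling everywhere densely. In one dimension it was proved for the index branch-and-bound algorithm in [9, Theorem 2], with overestimated Lipschitz constants and admissible sets made of finitely many intervals (see also [10] for local tuning). In [12] the converse is not proved, although the results are summarized there as convergence of the trial sequence to the global minimizer. A limit point that is not a global minimizer will be called *false*.

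The difficulty can be described informally. A short interval with a feasible endpoint far from optimal is abandoned by the algorithm. In contrast, an interval whose endpoints both violate the first constraint is kept as long as its image touches the boundary of this constraint. On a line with finitely many admissible intervals, the second situation cannot persist. A Peano curve, however, meets the boundary at all scales. Intervals of the second kind then form a branching process, and the question is whether it dies out.

In this paper it is shown that it need not. The results, all for sufficiently large $r$, are as follows.

(i) If the feasible region is the closure of its interior, false limit points lie on the zero sets of the constraints. For almost all right-hand sides their dimension is therefore at most $N-1$ (Theorem 1).

(ii) For every measure-preserving $1/N$-Hölder curve, dimensions arbitrarily close to $N-1$ occur on open sets of problems (Theorem 2). There are such problems with a single inactive constraint on which the index scheme needs polynomially many trials in $1/\delta$, whereas the penalty approach needs logarithmically many (Corollary 1).

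(iii) For Hilbert-type curves and randomly perturbed trial points, no special construction is needed. Any smooth closed boundary of the first constraint inside the domain, a sphere for example, carries a limit set of dimension greater than $N-2$ with high probability (Theorem 3).

The tendency of index methods to place trials near constraint boundaries is known, and the positive *reserves* of [15] are used to reduce it. The algorithm of [12] has no reserves, and methods using them are not considered here. I am not aware of earlier stable examples of false limit points caused by the constraints, or of estimates of their dimension and cost.

Two standard tools of probability are used. The recursion in Lemma 2 follows an argument from fractal percolation [2]. Lemma 3 uses the second moment method for random measures, as in [5, 6]. The perturbation model in (iii) is in the spirit of smoothed analysis [13].

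Section 2 describes the algorithm, and Section 3 locates its limit points. The stable example is constructed in Section 4. Smooth constraints are studied in Section 5, and Section 6 concludes the paper.

## 2. Theoretical background and the index information algorithm

Let $N\ge2$ and $D=[-1/2,1/2]^N$. Distances and Lipschitz constants refer to the maximum norm $\|\cdot\|$. The closed ball is denoted by $B(P,s)$ and the Hausdorff dimension by $\dim$. The problem is to find
$$\varphi^*=\min\{\varphi(y):y\in Q_{m+1}\},\qquad Q_1=D,\quad Q_{j+1}=\{y\in Q_j:G_j(y)\le0\}.$$
Here $G_{m+1}=\varphi$, each $G_j$ is $L$-Lipschitz on $Q_j$, and $Q_{m+1}\ne\emptyset$.

By a *Peano curve* we mean a map $y:[0,1]\to D$ such that, for some $A\ge1$ and all Borel sets $B\subset D$,
$$\|y(x)-y(x')\|\le A|x-x'|^{1/N},\qquad \operatorname{mes}y^{-1}(B)=\operatorname{vol}B. \tag{1}$$
Such a map is onto. It is of *Hilbert type* if, in addition, every interval $[i2^{-kN},(i+1)2^{-kN}]$ is mapped onto a dyadic cube of side $2^{-k}$, with the endpoints going to vertices of that cube. The usual Hilbert curves have these properties (see [1, 7]).

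The index $\nu(x)$ is the number of the first constraint violated at $y(x)$, and $\nu(x)=m+1$ if $y(x)$ is feasible. After two initial trials at $0$ and $1$, the algorithm of [12] repeats the following steps.

**Step 1.** Let $z^*$ be the least objective value found so far, or $+\infty$ if there is none. Assign to each trial point the value $z=G_{\nu(x)}(y(x))$ if $\nu(x)\le m$, and $z=\varphi(y(x))-z^*$ otherwise.

**Step 2.** For each interval $I=[x',x'']$ between adjacent trial points, let $z',z''$ be the values at its endpoints and put $\Delta=|I|^{1/N}$. If the indexes of the endpoints are equal, put $\hat z=\max\{z',z''\}$ and $c_I=|z''-z'|/\Delta$. Otherwise let $\hat z$ be the value at the endpoint with the larger index, and put $c_I=0$. Calculate an estimate $M$ of the local Hölder constant and the characteristic
$$R=\begin{cases}\Delta+\dfrac{(z''-z')^2}{(rM)^2\Delta}-\dfrac{2(z'+z'')}{rM},&\nu(x')=\nu(x''),\\[2mm] 2\Delta-\dfrac{4\hat z}{rM},&\nu(x')\ne\nu(x'').\end{cases}$$

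**Step 3.** Select an interval with the largest characteristic, and denote its $\Delta$ by $\Delta_{\rm sel}$. Stop if $\Delta_{\rm sel}\le\delta$.

**Step 4.** If the endpoints of the selected interval have different indexes, make a trial at its midpoint. Otherwise make it at
$$\frac{x'+x''}{2}-\frac{\operatorname{sign}(z''-z')\,|z''-z'|^N}{2rM^N}.$$

In [12] the estimate $M$ is the maximum of a parameter $\xi>0$, of $c_I$, and of further observed Hölder quotients multiplied by factors not exceeding one. We use only the resulting inequalities
$$\max\{\xi,c_I\}\le M\le\bar M:=\max\{\xi,AL\}. \tag{2}$$
Our results thus hold for every estimate, local or global, that satisfies (2).

The parameter $\xi$ is arbitrary but fixed. The number of trials made before stopping is denoted by $\mathcal N(\delta)$. *Limit points* are those of the sequence $\{y(x^k)\}$ generated with $\delta=0$.

## 3. Location of the limit points

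All values $z$ lie in $[0,Z]$ for a constant $Z$ depending only on the problem. For $r>1$ it follows from (2) that
$$\Delta-\frac{4\hat z}{r\xi}\le R\le2\Delta-\frac{2\hat z}{r\bar M}, \tag{3}$$
and that a new trial lies within $|I|/(2r)$ of the midpoint of the selected interval $I$. Hence only finitely many intervals longer than a given positive number ever appear, and $\Delta_{\rm sel}\to0$.

Let us call an interval *live* at a given iteration if $R\ge\Delta/2$. Put $r_1=\max\{3,8AL/\xi\}$.

**Lemma 1.** *Let $r\ge r_1$. An interval is live in each of the following cases:*

*(a) $\Delta\ge8Z/(r\xi)$;*

*(b) both endpoints have index 1, and the image of the interval contains a point where $G_1\le0$;*

*(c) its image contains a feasible point where $\varphi\le z^*$.*

*Every live interval satisfies $\Delta\le4\Delta_{\rm sel}$. If $x$ lies in a live interval at every iteration, then $y(x)$ is a limit point.*

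**Proof.** By (3), an interval is live when $\hat z\le r\xi\Delta/8$. This covers (a). In cases (b) and (c), comparing the endpoint with the indicated point gives $\hat z\le AL\Delta$, which is also sufficient.

The selected interval has the largest characteristic, so $\Delta/2\le2\Delta_{\rm sel}$ for every live interval. The last assertion follows because $\Delta_{\rm sel}\to0$. ∎

By (c), an interval containing a preimage of a global minimizer is always live. The selected interval therefore has $R>0$, and (3) gives
$$\hat z\le r\bar M\Delta_{\rm sel}\quad\text{for the selected interval.} \tag{4}$$

**Theorem 1.** *Let $Q_{m+1}$ be the closure of its interior, and let $r\ge r_1$. Then $z^*\to\varphi^*$, and every false limit point is a zero of one of the constraints.*

**Proof.** Suppose that $\lim z^*>\varphi^*$. Some interior feasible point then has a value below $\lim z^*$. By Lemma 1(c) it is a limit point, so a feasible trial with a value below $\lim z^*$ is made. This is impossible.

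Now let $\bar y$ be a limit point at which no constraint vanishes. The index is constant near $\bar y$, say equal to $\nu$. The images of a subsequence of the selected intervals shrink to $\bar y$, and $\hat z\to0$ along it by (4). If $\nu\le m$, this gives $G_\nu(\bar y)=0$, which has been excluded. Thus $\bar y$ is feasible and $\varphi(\bar y)=\lim z^*=\varphi^*$. ∎

By the coarea formula [3], almost every level set of a Lipschitz function on $D$ has finite $(N-1)$-dimensional Hausdorff measure. Under the assumptions of Theorem 1, no example stable under adding small constants to the constraints can therefore have a false limit set of dimension greater than $N-1$. The next section shows that this bound cannot be lowered.

## 4. A stable example and a lower bound on the number of trials

Write $n=N-1$, $y=(u,v)\in\mathbb R\times\mathbb R^n$, and $y(x)=(u(x),v(x))$. Put $s(I)=A|I|^{1/N}$, so that $\operatorname{diam}y(I)\le s(I)$.

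An *$\eta$-tree* is an infinite binary tree of closed intervals with root $[0,1]$, in which each interval $I$ is cut within $\eta|I|$ of its midpoint. The actual trial points depend on the problem in a complicated way. We therefore construct one Cantor set that works for all $\eta$-trees simultaneously.

**Lemma 2.** *For every Peano curve and every $0<\gamma<n$ there exist a compact set $\mathcal C\subset[0,1/4]^n$ and positive numbers $\eta,\theta$ and $\ell\le1/24$ with the following property. For every $\eta$-tree and every 1-Lipschitz function $\psi:[-1/2,1/2]^n\to[-1/2,1/2]$ there is a set $\mathcal C'\subset\mathcal C$ such that:*

1. *every countable cover $\{U_i\}$ of $\mathcal C'$ satisfies $\sum_i(\operatorname{diam}U_i)^\gamma\ge\ell^\gamma$;*
2. *if $I$ belongs to the tree, $s(I)\le\ell$, and $(\psi(c),c)\in y(I)$ for some $c\in\mathcal C'$, then both endpoints $e$ of $I$ satisfy*
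$$\operatorname{dist}(v(e),\mathcal C)\ge\theta\,s(I). \tag{5}$$

**Proof.** Let $q$ be a sufficiently large power of two, and put
$$S=q^n,\qquad b=16q,\qquad h=4N\log_2b,\qquad W=3(6A)^N,$$
$$\ell_k=\tfrac14b^{-k},\qquad \rho_k=\ell_{k+1+h},\qquad g_k=(\rho_k/A)^N.$$
A displacement of $x$ by at most $g_k$ moves $y(x)$ by at most $\rho_k$. We take
$$\ell=\ell_1,\qquad\theta=b^{-h},\qquad\eta=h^{-1}b^{-(h+1)N}\le1/6.$$
Since $\gamma<n$, we may assume that $S/2\ge b^\gamma$.

*A random Cantor set.* Consider words $w$ whose letters $\sigma$ belong to $\{0,\dots,q-1\}^n$. There are $S$ letters. Put $c_\emptyset=0$ and, for a word $w$ of length $k$,
$$c_{w\sigma}=c_w+\ell_{k+1}(8\sigma+\omega_{w\sigma}),$$
where the vectors $\omega_{w\sigma}$ are independent and uniform in $[0,1]^n$. Let $\mathcal C_w$ be the set of limits of these points along the infinite extensions of $w$, and let $\mathcal C=\mathcal C_\emptyset$.

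Since $\|c_{w\sigma}-c_w\|\le\ell_k/2$, we have $\mathcal C_w\subset B(c_w,\ell_k)$. Sets corresponding to different words of length $k$ are at distance at least $5\ell_k$.

*Clean sites.* A *site* of level $k$ is a pair $(w,t)$ with $|w|=k$ and $t\in\ell_k\mathbb Z$. Its *nodes* are the points $x\in g_k\mathbb Z\cap[0,1]$ with $y(x)\in B((t,c_w),4\ell_k)$. The intervals $[x,x+g_k)\cap[0,1]$ attached to the nodes are disjoint and are mapped into the concentric ball of radius $5\ell_k$. By (1), the number of nodes is at most
$$V=1+(10Ab^{h+1})^N.$$

We say that a pair of nodes $x,x'$ *spoils* the letter $\sigma$ if
$$\operatorname{dist}\bigl(v(x+i2^{-h}(x'-x)),\ \mathcal C_{w\sigma}\bigr)\le3\rho_k\quad\text{for some integer }0\le i\le2^h.$$
A site is *clean* if no pair of its nodes spoils more than $S/(4W)$ letters.

Let us condition on $c_w$. The nodes are then fixed, and the sets $\mathcal C_{w\sigma}$ are independent. Each of these sets is covered by $S^h$ balls of radius $\rho_k$, so its $3\rho_k$-neighborhood has volume at most $S^h(8\rho_k)^n$. It is translated by an independent vector uniform in a cube of side $\ell_{k+1}$. A given pair therefore spoils a given letter with probability at most
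$$(2^h+1)\,S^h(8\rho_k/\ell_{k+1})^n=(2^h+1)\,8^n16^{-nh}\le2^{-h}.$$
A union bound over pairs of nodes and sets of letters gives
$$\mathbb P\bigl((w,t)\text{ is not clean}\mid c_w\bigr)\le V^2\,2^S\,2^{-hS/(4W)}\le2^{-S-1}. \tag{6}$$
The last inequality holds for large $q$, because $h\to\infty$, $S\ge q$, and $\log V=O(\log^2q)$.

*Good sites.* The *$\sigma$-successors* of a site $(w,t)$ of level $k$ are the $4b+1$ sites $(w\sigma,t')$ with $|t'-t|\le2\ell_k$. Every site is called $0$-good. A site is $(i+1)$-good if it is clean and at most $S/4$ letters have a successor that is not $i$-good.

By induction on $i$, a site fails to be $i$-good with probability at most $2^{-S}$, conditionally on $c_w$. Indeed, by (6) and independence for different letters, the induction step requires only
$$2^{-S-1}+2^S\bigl((4b+1)2^{-S}\bigr)^{S/4}\le2^{-S},$$
which is true for large $q$.

Call a site *good* if it is $i$-good for all $i$. These conditions become stronger as $i$ grows. Hence a site is good with probability at least $1-2^{-S}$, and at a good site at most $S/4$ letters have a successor that is not good. We fix a realization in which the five sites $(\emptyset,t)$ with $|t|\le1/2$ are good. This defines $\mathcal C$.

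*Choice of $\mathcal C'$.* Let a tree and a function $\psi$ be given. For $|w|=k$, let $t_w$ be a point of $\ell_k\mathbb Z$ nearest to $\psi(c_w)$. Then $(w\sigma,t_{w\sigma})$ is a successor of $(w,t_w)$. Starting with the empty word, we retain words for which $(w,t_w)$ is good, as follows.

Suppose that $w$, of length $k$, has been retained. Consider the maximal intervals $J$ of the tree with $s(J)\le\ell_k$. They have disjoint interiors and lengths greater than $(\ell_k/A)^N/3$. By (1), at most $W$ of them satisfy
$$y(J)\subset B((t_w,c_w),3\ell_k). \tag{7}$$
For each of these, round both endpoints down to $g_k\mathbb Z$. This gives a pair of nodes, and we discard the letters spoiled by it. At most $S/4$ letters are discarded in total. We also discard the letters having a successor that is not good. At least $S/2$ letters remain, and we retain $w\sigma$ for exactly $S/2$ of them.

Let $\mathcal C'$ be the set of limits along retained words. It carries a probability measure giving mass $(S/2)^{-k}\le b^{-k\gamma}$ to each retained $\mathcal C_w$ of level $k$. A set of diameter $d\in[\ell_{k+1},\ell_k)$ meets at most one of these, so its mass is at most $(4bd)^\gamma=(d/\ell)^\gamma$. The same bound is trivial for $d\ge\ell_0$ and for $d=0$. Assertion 1 follows.

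*Verification of (5).* Let $I$ and $c$ be as in assertion 2. Choose $k\ge0$ with $\ell_{k+2}<s(I)\le\ell_{k+1}$, and let $c\in\mathcal C_{w\sigma}$, where $|w|=k$. Let $J\supset I$ be the maximal interval of the tree with $s(J)\le\ell_k$. The point $(\psi(c),c)$ is within $2\ell_k$ of $(t_w,c_w)$, so $J$ satisfies (7).

Since $|I|/|J|>b^{-2N}\ge(2/3)^h$, the interval $I$ lies fewer than $h$ generations below $J$. By induction on the generation, each endpoint $e$ of $I$ is within $h\eta|J|\le g_k$ of one of the $2^h+1$ equally spaced points of $J$. That point is within $g_k$ of the corresponding point for the rounded endpoints. As $\sigma$ was not spoiled,
$$\operatorname{dist}(v(e),\mathcal C_{w\sigma})>3\rho_k-2\rho_k=\theta\ell_{k+1}\ge\theta s(I).$$
Finally, $\|v(e)-c\|\le\ell_{k+1}$, so the rest of $\mathcal C$ is at distance at least $4\ell_{k+1}$ from $v(e)$. ∎

With $\mathcal C$ and $\theta$ from Lemma 2, let us define
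$$G^0(u,v)=u+\min\{3\theta^{-1}\operatorname{dist}(v,\mathcal C),\ 1/8\}.$$
The set $\{G^0\le0\}$ is a box with narrow peaks erected over $\mathcal C$. We consider all constraints of the form
$$G_1=G^0+f,\qquad \max_D|f|\le1/8,\qquad \operatorname{Lip}f\le1/2. \tag{8}$$
They form a neighborhood of $G^0$ in the Lipschitz norm. Each of them increases in $u$ with slope at least $1/2$. Hence $\{G_1\le0\}$ is the region under a Lipschitz graph. In particular, it is connected and robust in the sense of [12].

**Theorem 2.** *Let a Peano curve and $0<\gamma<N-1$ be given. Consider any problem whose first constraint has the form (8), the other constraints and the objective function being arbitrary. There is $r_0$ such that for every $r\ge r_0$:*

1. *the limit points in $\{G_1=0,\ |u|\le1/8\}$ form a set of dimension at least $\gamma$;*
2. *$\mathcal N(\delta)\ge(\ell/(4A\delta))^\gamma$ for all $\delta>0$;*
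3. *if the algorithm uses an approximation $\tilde y:[0,1]\to D$ with $\|\tilde y(x)-y(x)\|\le\tau$ for all $x$, then assertion 2 remains true for $\delta\ge L\tau$.*

**Proof.** Take
$$r_0=\max\Bigl\{3,\ \frac1{2\eta},\ \frac{8A(L+1)}{\xi},\ \frac{8AZ}{\ell\xi}\Bigr\}.$$
For $r\ge r_0$ the intervals generated by the algorithm belong to an $\eta$-tree, obtained by repeatedly bisecting those that are never selected.

Let $\psi(v)\in[-1/8,1/8]$ be the unique root of $u+f(u,v)=0$. The inequality
$$|\psi(v)-\psi(v')|\le\tfrac12\max\{|\psi(v)-\psi(v')|,\ \|v-v'\|\}$$
shows that $\psi$ is 1-Lipschitz. Apply Lemma 2 and put $Y=\{(\psi(c),c):c\in\mathcal C'\}$. Then $G_1=0$ on $Y$, and $\dim Y\ge\gamma$.

Let $I$ be a current interval whose image meets $Y$. If $s(I)>\ell$, it is live by Lemma 1(a). Otherwise, (5) and the fact that $u+f$ is $3/2$-Lipschitz and vanishes on $Y$ give, at both endpoints,
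$$G_1(y(e))\ge3s(I)-\tfrac32s(I)=\tfrac32s(I)>0. \tag{9}$$
Thus $I$ is live by Lemma 1(b). All points of $Y$ are consequently limit points, which proves assertion 1.

At the moment of stopping these intervals have $\Delta\le4\delta$. Their projections $v(I)$ cover $\mathcal C'$ and have diameters at most $4A\delta$. Assertion 2 now follows from Lemma 2.

When $\tilde y$ is used, the left inequality in (2) still holds. It suffices for the left inequality in (3), for $R\le2\Delta$, and for the $\eta$-tree property. Define $Y$ from the resulting tree, and suppose that at stopping some $I$ with $y(I)\cap Y\ne\emptyset$ has $\Delta>4\delta\ge4L\tau$.

If $s(I)>\ell$, then $I$ is live as before. Otherwise (9) and $L\tau<s(I)$ give $0<G_1(\tilde y(e))\le(L+1)s(I)$ at both endpoints. Then $I$ is again live, by the choice of $r_0$. This contradicts $\Delta>4\delta$, so the same covering argument applies. ∎

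Assertion 3 covers the level-$d$ polygonal curves used in computations, for which $\tau=O(2^{-d})$. The next statement shows that the cost is caused by the index scheme rather than by the difficulty of the problem.

**Corollary 1.** *Let $m=1$, let $G_1$ have the form (8), and let $\varphi(y)=y_1+\dots+y_N$. The constraint is inactive at the unique minimizer. For each fixed $r\ge r_0$ there are $c,C>0$ such that*
$$c\,\delta^{-\gamma}\le\mathcal N(\delta)\le C\,\delta^{-(N-1)},\qquad0<\delta\le1.$$
*For any $P\ge0$, the same algorithm applied without constraints to $\varphi+P\max\{G_1,0\}$ stops after $O(\log(1/\delta))$ trials, for each fixed $r$ not less than the value $r_1$ of this function.*

**Proof.** The minimizer is $y^*=(-1/2,\dots,-1/2)$. We have $G_1(y^*)\le-1/4$ and $\varphi(y)-\varphi^*\ge\|y-y^*\|$. Only the upper bounds need proof.

Consider a selected interval with $\Delta\in(\rho/2,\rho]$, where $\rho$ is small. If both its endpoints are infeasible, then (4) places its image in a set $\{|G_1|\le C\rho\}$. This set has volume $O(\rho)$.

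Otherwise (4) gives a feasible endpoint with $\varphi\le z^*+r\bar M\rho$. An interval containing a preimage of $y^*$ is live and so has $\Delta\le4\rho$. Its endpoints are feasible for small $\rho$, whence $z^*\le\varphi^*+4AL\rho$. The image of the selected interval therefore lies in a ball $B(y^*,C\rho)$.

Lengths decrease by a factor of at most $2/3$ in each generation, so the intervals under consideration have bounded overlap. By (1), there are $O(\rho^{1-N})$ of the first kind and $O(1)$ of the second. Summing over dyadic $\rho\ge\delta$ gives the first bound. The penalty function has the same minimizer and satisfies the same growth inequality, and only intervals of the second kind occur for it. ∎

The false limit points can also be made infeasible. Add to this example the second constraint $u+1/4\le0$. The feasible region becomes a box, and the limit points of Theorem 2 lie at distance at least $1/8$ from it.

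## 5. Smooth constraints and perturbed trials

The constraint $G^0$ was adapted to the curve. We now turn to ordinary smooth constraints.

Fix $0<\lambda\le\Lambda<\infty$. In the *perturbed algorithm*, Steps 1–3 are unchanged, and the new trial is drawn at random from the selected interval $I$. Its conditional density, given the past, is $p(x)/|I|$, where
$$\lambda\le p(x)\le\Lambda,\qquad x\in I. \tag{10}$$
The function $p$ may depend on $r$ and on the entire history.

For example, one may add to the point of Step 4 a Gaussian error with standard deviation $\sigma|I|$, conditioned on the result lying in $I$. For any $\sigma>0$, however small, (10) then holds with constants depending only on $\sigma$.

**Theorem 3.** *Let $N\ge2$ and let the curve be of Hilbert type. There is $\gamma>N-2$, depending only on $N,A,\lambda,\Lambda$, with the following property. Let $\Gamma\subset\operatorname{int}D$ be a compact connected $C^1$ hypersurface without boundary. Suppose that $G_1$ vanishes on $\Gamma$ and is $C^1$ with nonzero gradient near $\Gamma$. Then, with probability tending to one as $r\to\infty$, the limit points of the perturbed algorithm on $\Gamma$ form a set of dimension at least $\gamma$, and $\inf_{\delta>0}\delta^\gamma\mathcal N(\delta)>0$.*

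If $\Gamma$ contains at most countably many global minimizers, the dimension bound holds for the false limit points. The assumption on $G_1$ is satisfied by Problems 1 and 2 and by all the problems of Experiment 3 in [12], whose first constraints describe spheres.

The proof uses two lemmas. Put $F=\{x:G_1(y(x))\le0\}$. Given positive numbers $c_1,\beta,\rho_0$, let $E$ be the set of $x\in[\rho_0,1-\rho_0]$ such that $y(x)\in\Gamma$ and
$$\operatorname{mes}([x-\rho,x]\setminus F)\ge c_1\rho,\qquad\operatorname{mes}([x,x+\rho]\setminus F)\ge c_1\rho\qquad(0<\rho\le\rho_0), \tag{11}$$
$$\int_{F\cap(x-\rho_0,x+\rho_0)}\frac{dx'}{\max\{|x-x'|,\rho\}}\le2+\beta\log_2\frac1\rho\qquad(0<\rho\le1). \tag{12}$$
These conditions are closed, so $E$ is a compact subset of $F$. For small $\beta$ it consists of boundary points near which the curve is mostly infeasible at most scales.

We shall need a probability measure $\mu$ on $E$ such that, for some $C$ and $\alpha>0$,
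$$\mu\{x:y(x)\in B(P,s)\}\le Cs^\alpha\quad\text{for all }P\text{ and }s>0. \tag{13}$$

**Lemma 3.** *There is a constant $C_1$, depending only on $c_1,\lambda,\Lambda$, such that (13) implies the conclusion of Theorem 3 for every $\gamma$ with $0<\gamma<\alpha-NC_1\beta$.*

**Proof.** *A common source of randomness.* Take a Poisson process of unit intensity on $[0,1]\times(0,\infty)\times[0,\Lambda]$. The coordinates of a point are called its position, time, and mark.

Every interval $I$ of the algorithm receives a clock $t_I$, equal to zero for $[0,1]$. When $I$ is selected, take the earliest point having position $x\in\operatorname{int}I$, time greater than $t_I$, and mark at most $p(x)$. The trial is made at $x$, and the time of this point becomes the clock of both new intervals.

The region searched is disjoint from all regions inspected earlier. By the strong Markov property of the Poisson process, the trial has the prescribed conditional density. By induction, two facts hold for every interval $I$:

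- its endpoints other than $0$ and $1$ are positions of points with times at most $t_I$;
- no point with mark at most $\lambda$ and time at most $t_I$ has its position in $\operatorname{int}I$.

Almost surely, the positions of points with marks at most $\lambda$ are dense. Intervals longer than a given positive number thus have bounded clocks, and there are finitely many of them. Hence $\Delta_{\rm sel}\to0$, and Lemma 1 remains valid.

*Sheltered points.* Call a Poisson point a *threat* if its position is in $F$. Call it a *guard* if its position is outside $F$ and its mark is at most $\lambda$. Guards and threats are independent.

A point $x\in E$ is *$t_0$-sheltered* if, for every $t\ge t_0$, there are guards on both sides of $x$, with times at most $t$, and no threat with time at most $t$ lies between them. This notion does not depend on $r$ or on the densities $p$.

Let $I$ contain a $t_0$-sheltered point, and let $r\ge r_1$. If $t_I\ge t_0$, then $I$ lies between the two guards corresponding to $t=t_I$. Its endpoints are therefore outside $F$, and $I$ is live by Lemma 1(b).

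If $t_I<t_0$, the endpoints of $I$ belong to a finite set determined by the Poisson process and $t_0$. All such intervals are live by Lemma 1(a), once $r$ exceeds a finite random threshold.

It is thus sufficient to prove that, almost surely,
$$\dim y(\{t_0\text{-sheltered points}\})>\gamma\quad\text{for some integer }t_0. \tag{14}$$
Indeed, above the threshold this image consists of limit points, and at stopping it is covered by at most $\mathcal N(\delta)$ sets of diameter at most $4A\delta$. Its $\gamma$-dimensional Hausdorff content is positive, which gives the bound on $\mathcal N(\delta)$. The probability that the threshold is below $r$ tends to one.

*Survival at one scale.* For $j\ge1$ and $x\in E$, let $U_j(x)$ be the set of $x'\in(x-\rho_0,x+\rho_0)$ not separated from $x$ by a guard with time in $(2^{j-1},2^j]$. Let $\mathcal A_j(x)$ be the event that no threat with time in $(2^j,2^{j+1}]$ has its position in $U_j(x)$. Put $p_j(x)=\mathbb P(\mathcal A_j(x))$.

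The families $\mathcal A_j(\cdot)$ are independent for different $j$. The set of $x\in E$ for which $\mathcal A_j(x)$ holds is closed, because the finitely many guards involved lie outside $E$.

Put $c_2=\lambda c_1/2$. By (11), $\mathbb P(x'\in U_j(x))\le\exp(-c_22^j|x-x'|)$. Jensen's inequality gives
$$p_j(x)=\mathbb E\,e^{-\Lambda2^j\operatorname{mes}(F\cap U_j(x))}\ge\exp\Bigl(-\Lambda\int_{F\cap(x-\rho_0,x+\rho_0)}2^je^{-c_22^j|x-x'|}\,dx'\Bigr).$$
In particular, $p_j(x)\ge p_*:=e^{-2\Lambda/c_2}$. Moreover,
$$\sum_{j=1}^J2^je^{-c_22^jd}\le\frac{C(c_2)}{\max\{d,2^{-J}\}}.$$
Together with (12) this yields
$$\prod_{j=1}^Jp_j(x)\ge c\,2^{-C_1\beta J}, \tag{15}$$
where $c>0$ and $C_1$ depend only on $c_1,\lambda,\Lambda$.

*Correlations.* Let $x,x'\in E$ and $d=|x-x'|>0$. Restrict $U_j(x)$ and $U_j(x')$ to the open $d/2$-neighborhoods of $x$ and $x'$. This enlarges the two events and makes them independent. By (11), it increases the probability of each by at most $2e^{-c_22^{j-1}d}$. Hence
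$$\frac{\mathbb P(\mathcal A_j(x)\cap\mathcal A_j(x'))}{p_j(x)p_j(x')}\le\min\Bigl\{\frac1{p_j(x)},\ \bigl(1+2p_*^{-1}e^{-c_22^{j-1}d}\bigr)^2\Bigr\}.$$
Use the first bound when $2^j\le1/d$ and the second otherwise. By (15) and (1), the product of these ratios over $j\le J$ is at most
$$Cd^{-C_1\beta}\le C'\|y(x)-y(x')\|^{-NC_1\beta}, \tag{16}$$
uniformly in $J$.

*The dimension.* Choose $\gamma'$ with $\gamma<\gamma'<\alpha-NC_1\beta$, and define
$$d\mu_J(x)=\prod_{j=1}^J\frac{\mathbf 1_{\mathcal A_j(x)}}{p_j(x)}\,d\mu(x),\qquad \mathcal E_J=\iint\frac{d\mu_J(x)\,d\mu_J(x')}{\|y(x)-y(x')\|^{\gamma'}}.$$
Then $\mathbb E\mu_J(E)=1$, and $\sup_J\mathbb E\mathcal E_J<\infty$ by (13) and (16). Also $\mu_J(E)^2\le\mathcal E_J$, since $\operatorname{diam}D=1$.

By the Paley–Zygmund and Markov inequalities, there is $C''$ such that the events $\{\mu_J(E)\ge1/2,\ \mathcal E_J\le C''\}$ have probabilities bounded away from zero. With positive probability infinitely many of them occur. A weak limit along a subsequence is then a nonzero measure of finite energy, supported on the points satisfying all the $\mathcal A_j$. A set carrying a nonzero measure of finite $\gamma'$-energy has dimension at least $\gamma'$ (see [4]), and this applies to the image of these points under $y$.

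Consider the event that, for some $j_0$, the set $\{x\in E:\mathcal A_j(x)\text{ holds for all }j\ge j_0\}$ has an image of dimension at least $\gamma'$. It is a tail event of positive probability, so it has probability one.

Let $x$ belong to this set and not be one of the countably many positions of threats. By (11), guards almost surely accumulate at every point of $E$ from both sides. Choose two of them surrounding $x$, at distances less than $\rho_0$, with no threat of time at most $2^{j_0}$ between them. Let the integer $t_0$ exceed their times.

For $t\ge t_0$, consider the guards nearest to $x$ on each side among those with times at most $t$. A threat between them with time at most $t$ would have its time in $(2^j,2^{j+1}]$ for some $j\ge j_0$. It would lie in $U_j(x)$, contradicting $\mathcal A_j(x)$. Thus $x$ is $t_0$-sheltered. Countable stability of the Hausdorff dimension gives (14). ∎

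It remains to show that $E$ is large. Where $\Gamma$ crosses a wall of the dyadic grid at a small angle, the set $\{G_1\le0\}$ forms a thin wedge on one side of the wall. A Hilbert-type curve stays on that side while it fills an adjacent cube. The edge of one wedge has dimension $N-2$. Additional dimension is gained by passing from one edge to another at widely separated scales.

**Lemma 4.** *Under the assumptions of Theorem 3, there are $c_1>0$ and $T_0$, depending only on $N$ and $A$, with the following property. For every integer $T\ge T_0$ one can choose $\rho_0>0$ and a probability measure $\mu$ on $E$ satisfying (13), with*
$$\beta=\frac{13(2A)^N}{T},\qquad\alpha=N-2+\frac{\log_2T}{4T}.$$

**Proof.** Write $y=(u,v)$ and $v=(v_1,v')$, where $v'\in\mathbb R^{N-2}$ is absent if $N=2$.

On $\Gamma$ the gradient of $G_1$ points everywhere outward or everywhere inward, so it takes all directions. Choose a point where it is a positive multiple of $(1,-3\cdot2^{-T},0,\dots,0)$. In a small neighborhood of this point,
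$$\{G_1\le0\}=\{u\le\psi(v)\},\qquad\operatorname{Lip}\psi\le2^{2-T},$$
and $\Gamma$ is also a graph $v_1=\chi(u,v')$ with
$$|\partial_u\chi-2^T/3|\le1/100. \tag{17}$$
Choose a large $k_0$, a number $a_0\in2^{-k_0}\mathbb Z$, and a small cube $V'\subset\mathbb R^{N-2}$. This can be done so that the piece of this graph over $[a_0,a_0+2^{-k_0}]\times V'$ lies in the above neighborhood together with its $2^{-k_0}$-neighborhood.

*Construction of the measure.* Take $v'$ uniform in $V'$, and define $a_1,a_2,\dots$ recursively. Given $a_{i-1}$, put
$$\zeta_k=2^k\chi(a_{i-1}+2^{-k},v'),\qquad k_0+4Ti-2T<k\le k_0+4Ti.$$
Divide these $2T$ integers $k$ into $T$ consecutive pairs. By (17) and the mean value theorem, $2\zeta_k-\zeta_{k+1}$ is within $3/100$ of $2^T/3$. Its distance from $\mathbb Z$ therefore exceeds $3/10$. Hence each pair contains a $k$ with $\operatorname{dist}(\zeta_k,\mathbb Z)\ge1/10$, and we take the first such $k$ in each pair.

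Let $k_i$ be uniform among these $T$ integers, and put $a_i=a_{i-1}+2^{-k_i}$. Finally, let
$$a=\lim a_i,\qquad P=(a,\chi(a,v'),v')\in\Gamma,$$
and let $\mu$ be the law of the smallest preimage $x$ of $P$.

We have $2T<k_{i+1}-k_i<6T$ and
$$0<a-a_i\le2^{1-k_{i+1}}\le2^{-2T-k_i}. \tag{18}$$
For fixed $v'$, different choices of $(k_1,\dots,k_i)$ thus give values of $a$ at least $2^{-k_0-4Ti-1}$ apart. Each choice has probability $T^{-i}$. Since $v'$ is uniform, (13) follows with the stated $\alpha$.

*Density of $F$ near $x$.* Put $s_i=2^{-k_i}/20$. By (17) and (18), $|\chi(a,v')-\chi(a_i,v')|\le2^{-T-k_i}\le s_i$ for $T\ge5$. The choice of $k_i$ then shows that $P$ is at distance at least $s_i$ from all vertices of the dyadic grid of level $k_i$, for every $i\ge1$.

A dyadic interval of length $2^{-k_iN}$ containing $x$ is mapped onto a cube containing $P$. By (18), this cube lies in $\{u\ge a_i\}$. The endpoints of the interval are mapped to vertices. Consequently, if $s=A\rho^{1/N}\le s_i$, then $[x-\rho,x+\rho]$ lies in this interval, and its image lies in $B(P,s)\cap\{u\ge a_i\}$.

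The points of the latter set at which $G_1\le0$ satisfy
$$a_i\le u\le a_i+40s_{i+1}+2^{2-T}s.$$
By (1), for $s_{i+1}\le s\le s_i$ we obtain
$$\vartheta(\rho):=\frac{\operatorname{mes}(F\cap[x-\rho,x+\rho])}{\rho}\le(2A)^N\Bigl(\frac{20s_{i+1}}{s}+2^{1-T}\Bigr). \tag{19}$$
Define $\rho_0$ by $A\rho_0^{1/N}=2^{-k_0-4T}/20$. This number does not exceed $s_1$. Hence $x\in[\rho_0,1-\rho_0]$, and (19) covers all $\rho\le\rho_0$.

*Verification of (11).* Put $c_3=80(2A)^N$, and take $T_0\ge5$ with $2^{T_0}\ge c_3$. By (19), $\vartheta\le1/2$ whenever $c_3s_{i+1}\le s\le s_i$, and in particular for $s=s_i$. For every $\rho\le\rho_0$ there is thus $\rho'\in[c_3^{-N}\rho,\rho]$ with $\vartheta(\rho')\le1/2$. On each side of $x$, the complement of $F$ has measure at least $\rho'/2$ within distance $\rho'$. This proves (11) with $c_1=c_3^{-N}/2$.

*Verification of (12).* For $\rho>\rho_0$ the integral in (12) is at most $2$. For $\rho\le\rho_0$, Fubini's theorem bounds it by
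$$2+\int_\rho^{\rho_0}\vartheta(t)\,\frac{dt}{t}.$$
By (19), the range corresponding to $[s_{i+1},s_i]$ contributes at most
$$N(2A)^N(20+6T\,2^{1-T})\le26N(2A)^N.$$
Since $s_i\le2^{-2Ti}$, at most $\log_2(1/\rho)/(2TN)$ ranges contribute. This gives (12) with the stated $\beta$. Hence $x\in E$. ∎

**Proof of Theorem 3.** In Lemma 4 the constant $c_1$, and therefore $C_1$, does not depend on $T$. For sufficiently large $T$,
$$\alpha-NC_1\beta=N-2+\frac{\frac14\log_2T-13NC_1(2A)^N}{T}>N-2.$$
Apply Lemma 3 with any $\gamma$ strictly between $N-2$ and this number. ∎

## 6. Conclusions

The convergence theorems of [12] show that, for large $r$, the limit set contains the global minimizers. It has been proved here that this inclusion cannot be improved to an equality in any dimension $N\ge2$. For sufficiently large $r$ the following hold:

- The failure occurs on open sets of problems for every curve satisfying (1), with local or global estimates satisfying (2).
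- When the feasible region is the closure of its interior, the best value found still tends to the minimum. The supremum of the dimensions that the false limit set can have stably is exactly $N-1$.
- One inactive constraint can raise the number of trials from $O(\log(1/\delta))$ to at least $c\,\delta^{-\gamma}$, for any $\gamma<N-1$.
- With Hilbert-type curves and perturbed trials, a circular first constraint in the plane already produces, with high probability, a limit set of positive dimension on the circle.

The results are asymptotic. The values of $r$ required by the proofs are very large, and nothing is asserted about the values between 2 and 4 used in the experiments of [12]. It remains open whether Theorem 3 holds without the random perturbation, and what the exact dimension is for a sphere.
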